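# CORRECTED GRADIENTS: A SHORT CONVERGENCE PROOF FOR STACKED-ACTIVATION SPLIT FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stacked-Activation Split Federated Learning (SA-SFL) trains the lower layers of a model separately on each client and the upper layers jointly on a server. The PyramidSFL paper proves that this scheme converges for non-convex objectives under partial participation. Like standard analyses of federated averaging, its proof derives and solves a recursive inequality for the drift of the local models. This paper gives a proof without that step. We write each stochastic gradient as a corrected gradient plus zero-mean noise. One sum of squares then controls both the local and the global displacements, and it cancels against a negative term in the descent inequality. The proof consists of a variance computation and one chain of inequalities. It recovers the full theorem, lowers every constant to 2, and extends the admissible step size from $1/(8ST)$ to $1/(3ST)$.

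## 1 INTRODUCTION

Split Federated Learning (SFL) divides a model between clients and a server (Thapa et al., 2022). Its variants differ on the server side: 1) SFLV1 keeps one replica per client and averages the replicas periodically; 2) SFLV2 serves clients one at a time with a single model; and 3) SA-SFL updates a single model with the average gradient of the participating clients (Huang et al., 2023; Liao et al., 2024).

Theorem 2.4 of the PyramidSFL paper (Anonymous, 2027) bounds the stationarity error of SA-SFL with a fixed cut. The bound allows different step sizes on the two sides and shows how averaging reduces the server's contribution to drift. The main work in its proof is the drift lemma. The displacement of a local model depends on its gradients, which depend on earlier displacements, so the drift appears on both sides of an inequality. Solving that inequality produces new global-gradient terms, which must in turn be absorbed into the descent. We therefore ask: *Can the descent inequality pay for the drift directly, so that the drift never has to be solved for?*

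It can, by combining two familiar devices: 1) a *gradient correction*, used only in the analysis, which moves each client's initial deviation from the global gradient into the noise; and 2) the *polarization identity*, applied to each client before averaging. Our contributions are:

- We give a self-contained proof of the theorem with no drift recursion (Appendices A.1–A.3).
- Under the same assumptions, we obtain smaller constants and a wider step-size range.
- We extend the argument to SFLV1 and SFLV2, with one additional variance estimate for each.

## 2 PROOF DESIGN

**Problem Formulation.** There are $K\ge2$ clients with objectives $f_1,\dots,f_K$. The global objective is $f=\frac1K\sum_j f_j$, with $f^*=\inf f>-\infty$. Equal weights are the setting that Anonymous (2027, Appendix D.1) fixes for the theorem. A vector $u=[u_c,u_s]$ has a client block and a server block, and $\nabla_c,\nabla_s$ denote the corresponding partial gradients.

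### 2.1 Stacked-Activation SFL

A round starts from the global model $\mathcal W^n$ and draws a fresh cohort $J$ of $m$ clients, uniformly without replacement. For any family $(u_j)_{j\in J}$, write $\bar u=\frac1m\sum_{j\in J}u_j$. At step $\tau=0,\dots,T-1$, client $j$ uses the model $w_j^\tau$, and $g_j^\tau$ is its mini-batch gradient there. With step sizes $\eta_c,\eta_s>0$, the round is

$$
w_j^0=\mathcal W^n,\qquad w_j^{\tau+1}=w_j^\tau-\big[\eta_c\,g_{c,j}^\tau,\ \eta_s\,\bar g_s^\tau\big],\qquad \mathcal W^{n+1}=\bar w^T. \tag{1}
$$

**Convergence Analysis.** The assumptions are those of Anonymous (2027). Throughout, $b\in\{c,s\}$ indexes the blocks.

**Assumption 2.1** (Smoothness). *Each $\nabla f_j$ is $S$-Lipschitz, with $S>0$.*

**Assumption 2.2** (Gradient noise). *Every client draws a fresh, independent mini-batch at every step. At any fixed model, the mini-batch gradient of client $j$ has mean $\nabla f_j$, and its block $b$ has variance at most $\sigma_b^2$.*

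**Assumption 2.3** (Heterogeneity). *For every $w$, $\frac1K\sum_j\|\nabla_bf_j(w)-\nabla_bf(w)\|^2\le\epsilon_b^2$.*

**Theorem 2.4** (Convergence of SA-SFL). *Suppose that Assumptions 2.1–2.3 hold and that $\eta:=\max\{\eta_c,\eta_s\}\le\frac1{3ST}$. With $\chi=\frac{K-m}{K-1}$,*

$$
\begin{aligned}
&\frac1N\sum_{n=0}^{N-1}\mathbb E\Big[\eta_c\|\nabla_cf(\mathcal W^n)\|^2+\eta_s\|\nabla_sf(\mathcal W^n)\|^2\Big]\\
&\quad\le\frac{2\big(f(\mathcal W^0)-f^*\big)}{NT}+\frac{2S}{m}\big(\eta_c^2\sigma_c^2+\eta_s^2\sigma_s^2\big)+\frac{2ST\chi}{m}\big(\eta_c^2\epsilon_c^2+\eta_s^2\epsilon_s^2\big)\\
&\qquad+2\eta S^2T\Big[\eta_c^2\big(\sigma_c^2+T\epsilon_c^2\big)+\frac{\eta_s^2}{m}\big(\sigma_s^2+T\chi\epsilon_s^2\big)\Big].
\end{aligned}\tag{2}
$$

The original theorem has the same terms with larger coefficients and requires $\eta\le1/(8ST)$, so it follows term by term. Appendix A contains the proof, the resulting rate, and the extension to SFLV1 and SFLV2.

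### 2.2 Corrected-gradient Cancellation

Let $w$ be the model at the start of a round. The corrected gradient of client $j$ is

$$
a_j^\tau=\nabla f_j(w_j^\tau)-\nabla f_j(w)+\nabla f(w),\qquad\text{so that}\qquad\|a_j^\tau-\nabla f(w)\|\le S\|w_j^\tau-w\|. \tag{3}
$$

For a randomly sampled client, the remainder $g_j^\tau-a_j^\tau$ has mean zero. The expected first-order change in $f$ therefore involves only $a_j^\tau$, and polarization gives

$$
-2\langle\nabla f(w),a_j^\tau\rangle=-\|\nabla f(w)\|^2-\|a_j^\tau\|^2+\|a_j^\tau-\nabla f(w)\|^2 .
$$

Up to noise, every displacement in the round is a step-size-weighted sum of corrected gradients. The negative squares $-\|a_j^\tau\|^2$ can thus pay for all of them.

Both devices are needed for this cancellation. Polarizing after averaging yields the square of the cohort mean, which does not control how far an individual client moves. Polarizing each uncorrected gradient leaves an error of order $\epsilon_c^2+\epsilon_s^2$, however small the step size is.

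## 3 COMPARISON OF PROOFS

**Structure.** Table 1 compares the two arguments. Both use the smoothness inequality and elementary variance formulas. The original drift lemma (Lemma D.4 there) is replaced by one application of Cauchy–Schwarz, which uses neither smoothness nor a step-size condition. The same application bounds the global update.

Table 1: The original proof and the present proof.

| | Anonymous (2027) | This paper |
|---|---|---|
| Decomposition of the gradients | four parts, carried out twice | two parts, carried out once |
| Recursive drift inequality | derived, summed and solved | none |
| Use of the step-size condition | to solve for the drift, bound its coefficient, and absorb two gradient terms | one sign check |
| Admissible step size | $1/(8ST)$ | $1/(3ST)$ |
| Constants for initial gap, noise, sampling | 5, 5, 10 | 2, 2, 2 |
| Constants for drift from noise, heterogeneity | 12, 8 | 2, 2 |

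**Scope.** As in the original theorem, the cut is fixed and the optimizer is SGD. Neither result covers dynamic splitting, warm-up or weight shrinking.

## 4 RELATED WORK

**Split Federated Learning.** Huang et al. (2023) analyze the averaged server update under strong convexity and bounded gradients. Han et al. (2024) study SFLV1 and SFLV2, including non-convex objectives and partial participation. The form of Equation 2 and the three-way comparison in Appendix A.5 are due to Anonymous (2027), whose proof is the only earlier one we know for this statement.

**Drift Analysis.** For federated averaging, Jhunjhunwala et al. (2022), building on Wang et al. (2020), obtain the closest single-block bound, with the same separation into noise, sampling and drift errors. Drift is usually bounded by a step-wise recursion (Karimireddy et al., 2020) or by rearranging an inequality that contains it on both sides (Khaled et al., 2019; Wang et al., 2020). Horváth et al. (2022) avoid the step-wise recursion, but retain a drift lemma with its own step-size condition. The recent analysis of Wang et al. (2026), under more general noise and heterogeneity conditions, also uses such a lemma. This is the stage that our proof removes.

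**Corrected Gradients and Negative Squares.** Neither of our devices is new. The vector in Equation 3 is the SVRG estimator (Johnson & Zhang, 2013), and the same correction underlies DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Tovmasyan et al. (2026) treat SCAFFOLD's control-estimation error as centered noise that persists through a round, much as we treat heterogeneity. Spending a negative square on the error of a gradient estimate is standard for asynchronous SGD (Lian et al., 2015) and variance reduction (Li et al., 2021). Our contribution is to combine these devices client by client, for an algorithm that performs no correction.

## 5 CONCLUSION

The convergence theorem for SA-SFL can be proved without solving for the drift. Once heterogeneity at the start of a round is counted as noise, the descent inequality contains the term needed to cancel the remaining movement of the models. The server's synchronization rule affects the bound only through the variance of that noise.

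## REFERENCES

Anonymous. PyramidSFL: Resource-aware split federated learning via adaptive model splitting. Submitted to *ICLR*, 2027.

P. Han, C. Huang, G. Tian, M. Tang, and X. Liu. Convergence analysis of split federated learning on heterogeneous data. *NeurIPS*, 2024.

S. Horváth, M. Sanjabi, L. Xiao, P. Richtárik, and M. Rabbat. FedShuffle: Recipes for better use of local work in federated learning. arXiv:2204.13169, 2022.

C. Huang, G. Tian, and M. Tang. When MiniBatch SGD meets SplitFed learning: Convergence analysis and performance evaluation. arXiv:2308.11953, 2023.

D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

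A. Khaled, K. Mishchenko, and P. Richtárik. First analysis of local GD on heterogeneous data. arXiv:1909.04715, 2019.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

X. Lian, Y. Huang, Y. Li, and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*, 2015.

Y. Liao, Y. Xu, H. Xu, L. Wang, Z. Yao, and C. Qiao. MergeSFL: Split federated learning with feature merging and batch size regulation. *ICDE*, 2024.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

C. Thapa, P. C. Mahawaga Arachchige, S. Camtepe, and L. Sun. SplitFed: When federated learning meets split learning. *AAAI*, 2022.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

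J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

## A CONVERGENCE ANALYSIS OF SA-SFL

We first write the displacements in terms of corrected gradients and noise, then compute the variance of the noise, and finally apply the smoothness inequality. The proof of Theorem 2.4 ends with Appendix A.3.

### A.1 Setup and Update Rules

Fix a round and condition on everything before it. Write $w=\mathcal W^n$ and $w^+=\mathcal W^{n+1}$. Let $Hu=[\eta_cu_c,\eta_su_s]$ and $\|u\|_H^2=\langle u,Hu\rangle$, so that $\|Hu\|^2\le\eta\|u\|_H^2$ and $\|u\|_H^2\le\eta\|u\|^2$.

Let $i$ be a uniformly random member of $J$, chosen independently of the mini-batches. Then $i$ is uniform over all $K$ clients. For a random family $(u_j)_{j\in J}$, put $\tilde u=[u_{c,i},\bar u_s]$. Averaging over $i$ and applying Jensen's inequality in each block gives

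$$
\mathbb E\bar u=\mathbb Eu_i,\qquad \mathbb E\|H\bar u\|^2\le\mathbb E\|H\tilde u\|^2\le\mathbb E\|Hu_i\|^2\le\eta\,\mathbb E\|u_i\|_H^2. \tag{4}
$$

With $a_j^\tau$ as in Equation 3, define

$$
\delta_j=\nabla f_j(w)-\nabla f(w),\qquad \xi_j^\tau=g_j^\tau-\nabla f_j(w_j^\tau),\qquad z_j^\tau=\tau\delta_j+\sum_{r<\tau}\xi_j^r .
$$

Since $g_j^\tau=a_j^\tau+\delta_j+\xi_j^\tau$, summing the updates in Equation 1 yields

$$
w-w^+=\sum_{r<T}H\bar a^r+H\bar z^T,\qquad w-w_i^\tau=\sum_{r<\tau}H\tilde a^r+H\tilde z^\tau. \tag{5}
$$

All these vectors are square-integrable, because the gradients are Lipschitz and the mini-batch noise has finite variance.

### A.2 Auxiliary Bound

**Lemma A.1** (Accumulated noise). *For $0\le\tau\le T$ and each block $b$,*

$$
\mathbb E\bar z^\tau=0,\qquad \mathbb E\|z_{b,i}^\tau\|^2\le\tau\sigma_b^2+\tau^2\epsilon_b^2,\qquad \mathbb E\|\bar z_b^\tau\|^2\le\frac{\tau\sigma_b^2+\tau^2\chi\epsilon_b^2}{m}.
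$$

*Proof.* Condition on $(J,i)$, which fixes $\delta_i$ and $\bar\delta$. List the mini-batches chronologically, breaking ties arbitrarily. By Assumption 2.2, each $\xi_j^r$ has mean zero given the earlier mini-batches, so all cross terms involving it vanish. Hence $\mathbb E\bar z^\tau=\tau\,\mathbb E\delta_i$ and

$$
\mathbb E\|z_{b,i}^\tau\|^2\le\tau\sigma_b^2+\tau^2\,\mathbb E\|\delta_{b,i}\|^2,\qquad \mathbb E\|\bar z_b^\tau\|^2\le\frac{\tau\sigma_b^2}m+\tau^2\,\mathbb E\|\bar\delta_b\|^2 .
$$

Assumption 2.3 gives $v:=\mathbb E\|\delta_{b,i}\|^2\le\epsilon_b^2$. Because $\sum_{j=1}^K\delta_j=0$, we have $\mathbb E\delta_i=0$, and the average of $\langle\delta_{b,j},\delta_{b,k}\rangle$ over pairs $j\ne k$ is $-v/(K-1)$. Expanding the square gives the classical formula for sampling without replacement,

$$
\mathbb E\|\bar\delta_b\|^2=\frac1{m^2}\Big(mv-\frac{m(m-1)v}{K-1}\Big)=\frac{\chi v}{m}.\qquad\square
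$$

### A.3 Proof of Theorem 2.4

By Lemma A.1, $\mathbb E\|H\bar z^T\|^2\le U$ and $\mathbb E\|H\tilde z^\tau\|^2\le V$ for all $\tau\le T$, where

$$
U=\frac Tm\sum_b\eta_b^2\big(\sigma_b^2+T\chi\epsilon_b^2\big),\qquad V=T\Big[\eta_c^2\big(\sigma_c^2+T\epsilon_c^2\big)+\frac{\eta_s^2}m\big(\sigma_s^2+T\chi\epsilon_s^2\big)\Big].
$$

Let

$$
Q=\sum_{\tau<T}\mathbb E\|a_i^\tau\|_H^2 .
$$

By Cauchy–Schwarz and Equation 4, each of the two sums in Equation 5 has second moment at most $\eta TQ$. Therefore

$$
\mathbb E\|w^+-w\|^2\le2(\eta TQ+U),\qquad \mathbb E\|w_i^\tau-w\|^2\le2(\eta TQ+V). \tag{6}
$$

Since $\mathbb E\bar z^T=0$, we also have $\mathbb E[w-w^+]=\sum_{\tau<T}H\,\mathbb Ea_i^\tau$. Now apply, in order, the $S$-smoothness of $f$, polarization, and Equations 3 and 6:

$$
\begin{aligned}
2\,\mathbb E\big[f(w^+)-f(w)\big]
&\le-2\sum_{\tau<T}\mathbb E\langle\nabla f(w),Ha_i^\tau\rangle+S\,\mathbb E\|w^+-w\|^2\\
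&=-T\|\nabla f(w)\|_H^2-Q+\sum_{\tau<T}\mathbb E\|a_i^\tau-\nabla f(w)\|_H^2+S\,\mathbb E\|w^+-w\|^2\\
&\le-T\|\nabla f(w)\|_H^2-Q+2\eta S^2T(\eta TQ+V)+2S(\eta TQ+U).
\end{aligned}
$$

The coefficient of $Q$ is $-1+2(\eta ST)^2+2\eta ST\le-1+\frac29+\frac23<0$, so the terms in $Q$ can be dropped. Take total expectations, sum over the $N$ rounds, use $f(\mathcal W^N)\ge f^*$, and divide by $NT$:

$$
\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\mathcal W^n)\|_H^2\le\frac{2\big(f(\mathcal W^0)-f^*\big)}{NT}+\frac{2SU}{T}+2\eta S^2V. \tag{7}
$$

This is Equation 2. $\square$

### A.4 Convergence Rate

**Corollary A.2** (Rate of SA-SFL). *Under Assumptions 2.1–2.3, take $N\ge9mT$ and $\eta_c=\eta_s=\frac1S\sqrt{\frac m{NT}}$. With $\sigma^2=\sigma_c^2+\sigma_s^2$ and $\epsilon^2=\epsilon_c^2+\epsilon_s^2$,*

$$
\begin{aligned}
\frac1N\sum_{n=0}^{N-1}\mathbb E\|\nabla f(\mathcal W^n)\|^2\le{}&\frac{2\big(S(f(\mathcal W^0)-f^*)+\sigma^2\big)}{\sqrt{mNT}}+2\chi\epsilon^2\sqrt{\frac T{mN}}\\
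&+\frac{2(m\sigma_c^2+\sigma_s^2)+2T(m\epsilon_c^2+\chi\epsilon_s^2)}N .
\end{aligned}
$$

*Proof.* Here $\eta ST=\sqrt{mT/N}\le\frac13$, and the claim is Equation 2 divided by $\eta$. $\square$

### A.5 Comparison with SFLV1 and SFLV2

We use the models of Anonymous (2027, Appendix D.5), which change only the server update.

- In SFLV1, the replica of client $j$ moves by $-\eta_sg_{s,j}^\tau$. The replicas are averaged every $q$ steps, where $q$ divides $T$.
- In SFLV2, each cohort member is served $T$ times. The $mT$ interactions occur in a uniformly random order, independent of the mini-batches, and each moves the single server model by $-\frac{\eta_s}mg_{s,j}^\tau$.

The following statement implies Proposition D.6 of that paper.

**Proposition A.3** (Other server updates). *Under the hypotheses of Theorem 2.4, Equation 7 holds with $V$ replaced by $V+\eta_s^2R$, where $R=(q-1)\sigma_s^2+(q-1)^2\epsilon_s^2$ for SFLV1 and $R=T\epsilon_s^2/m$ for SFLV2.*

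*Proof.* Lemma A.1, the formula for $w-w^+$, and the formula for the client block of $w-w_i^\tau$ still hold. Appendix A.3 uses the second bound of Equation 6 only on average over $\tau$. It therefore suffices to check the server's contribution to that average.

*SFLV1.* Let $\tau_0=q\lfloor\tau/q\rfloor$. The server block of $w-w_i^\tau$ is

$$
\eta_s\Big(\sum_{r<\tau_0}\bar g_s^r+\sum_{\tau_0\le r<\tau}g_{s,i}^r\Big).
$$

By Cauchy–Schwarz and Jensen, its corrected-gradient part has second moment at most $\eta_s^2T\sum_{r<T}\mathbb E\|a_{s,i}^r\|^2$, as in SA-SFL. Its noise part is $\eta_s(\bar z_s^\tau+y_i-\bar y)$, where $y_j=z_{s,j}^\tau-z_{s,j}^{\tau_0}$. Averaging over $i$ removes the cross term and gives

$$
\mathbb E\|\bar z_s^\tau+y_i-\bar y\|^2\le\mathbb E\|\bar z_s^\tau\|^2+\mathbb E\|y_i\|^2 .
$$

The computation of Lemma A.1, applied to $\tau-\tau_0\le q-1$ steps, shows that $\mathbb E\|y_i\|^2\le R$.

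*SFLV2.* Averaging over $(i,\tau)$ amounts to averaging over the number $k\in\{0,\dots,mT-1\}$ of earlier interactions, so fix $k$. The server displacement is $-\eta_s/m$ times a sum of $k$ gradients. By Cauchy–Schwarz, its corrected-gradient part has second moment at most

$$
\frac{\eta_s^2k}{m^2}\,\mathbb E\sum_{j\in J}\sum_{r<T}\|a_{s,j}^r\|^2\le\eta_s^2T\sum_{r<T}\mathbb E\|a_{s,i}^r\|^2 .
$$

Given $J$, the $k$ offsets $\delta_{s,j}$ are drawn without replacement from $T$ copies of the cohort. Their sum has mean $k\bar\delta_s$ and, by the sampling formula in Lemma A.1, variance at most $\frac km\sum_{j\in J}\|\delta_{s,j}\|^2$. Given also the order, cross terms involving mini-batch noise vanish as before. The noise part thus has second moment at most

$$
\frac{\eta_s^2}{m^2}\Big(k\sigma_s^2+\frac{k^2\chi\epsilon_s^2}m+k\epsilon_s^2\Big)\le\frac{\eta_s^2T}m\big(\sigma_s^2+T\chi\epsilon_s^2\big)+\eta_s^2R.\qquad\square
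$$
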